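# Order selection for non-normalized exponential family mixtures without parameter constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency proofs for BIC in mixture models restrict the parameters, and for Gaussian mixtures with free covariances the criterion is not even defined. We study mixtures of a continuous exponential family with $m$ natural parameters, fitted by noise contrastive estimation (NCE) with a fixed integer ratio of noise to data. We assume that the true density is such a mixture and is bounded by a multiple of the noise density, and we impose moment and small-ball conditions. With $N$ observations, each of a fixed number of surplus components then improves the objective by at most $(\gamma+o(1))\log N$, where $\gamma$ is the growth exponent of the number of facets of a random polytope. The upper bound theorem for polytopes gives $\gamma\le\lfloor m/2\rfloor$, just below the BIC coefficient $(m+1)/2$. Using this gap, we prove that BIC computed from NCE is strongly consistent with no bound on the parameters or on the number of components. For noise of Gaussian or Laplace type, the bound is attained by Gaussian mixtures in $\mathbb R^d$, with $\gamma=d$, and by polynomial energies on the line, with $\gamma=\lfloor m/2\rfloor$. In both cases $\gamma\log N$ per component is the minimal penalty to first order.

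## 1 Introduction

The subject of this paper is the choice of the number $K$ of components in a mixture

$$p(x)=\sum_{k=1}^K \frac{\alpha_k}{Z(\theta_k)}\exp\{\theta_k^\top T(x)\},\qquad Z(\theta)=\int \exp\{\theta^\top T(x)\}\,\mu({\rm d}x),$$

where $T(x)\in\mathbb R^m$ and $Z(\theta)$ may be intractable. The components may be, for instance, Gaussian or truncated Gaussian graphical models, models with polynomial energies, or trigonometric exponential families on a torus. Matsuda and Hyvärinen (2019) treat $c_k=\log\alpha_k-\log Z(\theta_k)$ as a free parameter and fit the model by noise contrastive estimation (NCE; Gutmann and Hyvärinen, 2012). Matsuda, Uehara and Hyvärinen (2021) proposed to choose $K$ by an analogue of AIC, called ${\rm NCIC}_2$. Their derivation assumes regularity, which fails as soon as $K$ exceeds the true order $K^*$. They left a rigorous theory for this singular situation open.

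The problem is delicate even when $Z(\theta)$ is known. The likelihood ratio diverges for unrestricted Gaussian means (Hartigan, 1985) and is infinite for unrestricted variances (Kiefer and Wolfowitz, 1956). The variances are therefore constrained or penalized (Hathaway, 1985; Chen and Tan, 2009). Keribin (2000) proved consistency of BIC (Schwarz, 1978) for compact parameter sets and a bounded order. Gassiat and van Handel (2013) removed the bound on the order for location mixtures and showed that the minimal penalty on compact sets has order $\log\log N$. Their noncompact result for BIC confines the Gaussian means to a ball of radius $o(\sqrt{\log N})$. See Nguyen and Nguyen (2025) and Mendes (2026) for recent variants. Robust contrasts allow unrestricted components (Lecestre, 2023), but penalties derived from Vapnik–Chervonenkis (VC) bounds do not decide whether the BIC penalty is large enough.

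Here we decide this question for NCE. Suppose that the true density is a mixture of the above form and is bounded by a multiple of the noise density. Under the moment and small-ball conditions of Section 4.1, and for a fixed integer noise ratio, we prove the following.

1. For fixed $K$, each surplus component gains at most $(\gamma+o(1))\log N$. Here $\gamma$ is the growth exponent of the number of facets of the convex hull of $T(y^{(1)}),\dots,T(y^{(N)})$ for noise samples $y^{(t)}$. With $\lfloor m/2\rfloor$ in place of $\gamma$, the bound is uniform in $K$ (Theorem 1).
2. The BIC penalty is strongly consistent when the parameters range over all of $\mathbb R^{m+1}$ and $K$ over all positive integers (Theorem 2). No identifiability or Fisher information condition is imposed.
3. For noise of Gaussian or Laplace type, the bound is exact for Gaussian mixtures in $\mathbb R^d$ and for polynomial energies on the line. In these models every penalty coefficient below $\gamma$ selects the largest of finitely many candidates with probability tending to one. So does ${\rm NCIC}_2$ under global optimization (Theorem 3).

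The reason is geometric. A surplus component can be made negligible except at the sample points cut off by a hyperplane in the space of $T$. This pays only if few noise points are cut off, so the useful cuts are about as numerous as the facets of the noise polytope. There are about $N^m$ cuts in all, but by the upper bound theorem there are only $O(N^{\lfloor m/2\rfloor})$ facets. This halving of the exponent is what allows BIC to work.

Our counting adapts the random sampling method of Clarkson and Shor (1989) and the shallow cuttings of Matoušek (1992). The lower bound is a spatial form of the Erdős–Rényi (1970) law. Fukumizu (2003) used a related construction to obtain likelihood ratios of order $\log N$ in neural networks.

Sections 2 and 3 collect what we need about NCE and random polytopes. Section 4 proves the upper bound and consistency. Section 5 finds the exact penalties, and Section 6 discusses the limits of the results.

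## 2 Noise contrastive estimation (NCE) of mixture models

### 2.1 Procedure

Put $u(x)=(1,T(x))\in\mathbb R^{m+1}$ for $x$ in the sample space $\mathcal X$. Let $\mathcal P_K$ be the set of functions

$$p(x)=\sum_{k=1}^K\exp\{\xi_k^\top u(x)\},\qquad \xi_k=(c_k,\theta_k)\in\mathbb R^{m+1}.$$

We observe i.i.d. data $x^{(1)},\dots,x^{(N)}$ with density $q$. Independently, we generate i.i.d. noise $y^{(1)},\dots,y^{(\nu N)}$ with a fixed density $n>0$. Densities are taken with respect to $\mu$, and $\nu$ is a fixed positive integer. Both samples are initial segments of infinite sequences. NCE minimizes

$$N\hat d_{\rm NCE}(p)=-\sum_{t=1}^N\log\pi_p(x^{(t)},1)-\sum_{t=1}^{\nu N}\log \pi_p(y^{(t)},0),$$

where

$$\pi_p(x,1)=\frac{p(x)}{p(x)+\nu n(x)},\qquad \pi_p(x,0)=1-\pi_p(x,1).$$

The objective is nonnegative. Hence the overfit

$$\Lambda_N(K)=N\hat d_{\rm NCE}(q)-\inf_{p\in\mathcal P_K}N\hat d_{\rm NCE}(p)$$

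is finite without any constraint, although the infimum need not be attained. The criterion ${\rm NCIC}_2$ adds $K(m+1)$ to the fitted value of $N\hat d_{\rm NCE}$ and subtracts a term lying in $[0,(1+\nu)^2/(4\nu)]$.

### 2.2 An exponential inequality

For functions on $\mathcal X\times\{0,1\}$, write

$$\langle f\rangle=\int\{f(x,0)+f(x,1)\}\{q(x)+\nu n(x)\}\,\mu({\rm d}x),\qquad H(f,g)^2=\langle(\sqrt f-\sqrt g)^2\rangle,$$

$$S_j(f)=\sum_{t=1}^j f(x^{(t)},1)+\sum_{t=1}^{\nu j}f(y^{(t)},0),\qquad G_j(f)=S_j\{\log(f/\pi_q)\}.$$

Thus $\Lambda_j(K)=\sup_{p\in\mathcal P_K}G_j(\pi_p)$.

**Lemma 1.** *Suppose that $\Psi(f)=\langle\pi_q(e^f-1)\rangle$ is finite, and let $s>0$. With probability at least $1-e^{-s}$, we have $S_j(f)\le s+j\Psi(f)$ for all $j$.*

*Proof.* Let $a={\rm E}_q e^{f(x,1)}$ and $b={\rm E}_ne^{f(y,0)}$. Then

$${\rm E}e^{S_1(f)}=ab^\nu\le e^{a-1+\nu(b-1)}=e^{\Psi(f)}.$$

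So $\exp\{S_j(f)-j\Psi(f)\}$ is a nonnegative supermartingale starting at one, and Ville's maximal inequality applies. ∎

## 3 Random polytopes

Let $F(r)$ be the expected number of facets of the convex hull of $T(y^{(1)}),\dots,T(y^{(r)})$, and put

$$\gamma=\limsup_{r\to\infty}\frac{\log F(r)}{\log r}.$$

This exponent depends on the family and the noise, but not on $q$. We use three known results.

**Upper bound theorem** (McMullen, 1970). A polytope in $\mathbb R^m$ with $r$ vertices has at most $C_m r^{\lfloor m/2\rfloor}$ facets. Hence $\gamma\le\lfloor m/2\rfloor$.

**The $\varepsilon$-net theorem** (Haussler and Welzl, 1987; Blumer et al., 1989). Consider a class of sets of VC dimension $v$ and $r\ge 8/\varepsilon$ i.i.d. points. With probability at least $1-2(2r+1)^v2^{-\varepsilon r/2}$, every set in the class with probability above $\varepsilon$ contains a sample point. We apply this to the intersections of a fixed set with one or two half-spaces in $T$. For these classes, $v$ is bounded in terms of $m$.

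**Small-ball inequality** (Carbery and Wright, 2001). Fix a log-concave probability density on $\mathbb R^d$ and a degree $k$. A polynomial $P$ of degree at most $k$ whose coefficient vector has unit norm satisfies $\Pr(|P|\le s)\le Cs^{1/k}$, with $C$ independent of $P$ and $s$.

## 4 Bayesian information criterion for NCE (NCBIC)

### 4.1 Setting and assumptions

We write $q(A)$ and $n(A)$ for the probabilities of a set $A$. Our conditions are as follows.

- **(M1)** The density $q$ belongs to $\mathcal P_{K^*}$, and it does not agree almost everywhere with a member of $\mathcal P_K$ for $K<K^*$.
- **(M2)** The ratio $q/n$ is bounded, and $\|T\|$ and $|\log n|$ have finite moments of all orders under $n$.
- **(M3)** There are $C,\kappa>0$ such that $n(|a^\top u|\le s)\le Cs^\kappa$ for all unit vectors $a$ and all $s>0$.

Condition (M3) excludes discrete data. By the small-ball inequality, it holds if $1,T_1,\dots,T_m$ are linearly independent polynomials and the noise has a Lebesgue density bounded by a multiple of a log-concave one. For example, Laplace noise satisfies (M2) and (M3) for every Gaussian mixture. Exponential noise does so for every mixture of Gaussians truncated to the positive orthant.

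Fix $\eta\in(0,1/3)$ and put

$$L=N^\eta,\qquad\delta=N^{-\eta},\qquad \ell=(\log N)^2,\qquad \mathcal X_N=\{x:\|u(x)\|\le L,\ |\log \nu n(x)|\le L\}.$$

Lemmas 2–5 hold for $N$ beyond a threshold that may depend on $\eta$. The threshold depends on $K$ only where $K$ is said to be fixed. Constants $C$ do not depend on $N$, $K$ or $\eta$. By (M2), $n(\mathcal X\setminus\mathcal X_N)\le N^{-3}$.

### 4.2 Reduction to finitely many mixtures

For $p\in\mathcal P_K$, let $\bar p$ be $p$ truncated to $[e^{-2L},e^{2L}]$ on $\mathcal X_N$, and let $\bar p=q$ elsewhere. Put $\bar\pi_p=\pi_{\bar p}$. Let $[s]$ denote $s$ truncated to $[-3L,3L]$. On $\mathcal X_N$, for $K\le N$ and both labels,

$$\pi_p\le(1+e^{-L})\bar\pi_p,\tag{1}$$

$$|\log(\bar\pi_p/\bar\pi_{p'})|\le|\log(\bar p/\bar p')|\le\max_k\big|[\xi_k^\top u]-[\xi_k'^\top u]\big|+2Ne^{-L}.\tag{2}$$

For (1), a label whose probability is lowered by the truncation still has probability at least $1/(1+e^{-L})$. For (2), replacing every $\xi_k^\top u$ by $[\xi_k^\top u]$ changes $\bar p$ by at most $Ke^{-3L}$, while $\bar p\ge e^{-2L}$.

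**Lemma 2.** *Under (M1)–(M3), there is a deterministic set $\Xi\subset\mathbb R^{m+1}$ with $|\Xi|\le N^C$ such that the following holds with probability at least $1-1/N$. For all $K\le N$ and $p\in\mathcal P_K$, some $p'\in\mathcal P_K$ with parameters in $\Xi$ satisfies*

$$G_j(\pi_p)\le G_j(\bar\pi_{p'})+1\qquad(j\le N).$$

*Proof.* Take $m+1$ of the $(1+\nu)N$ sample points. By (M2) and (M3), each vector $u(z)$ lies within distance $s$ of the span of its predecessors with probability at most $Cs^\kappa$. Take $s=N^{-(m+3)/\kappa}$ and use a union bound. With probability at least $1-1/N$, all sample points lie in $\mathcal X_N$, and any $m+1$ of the vectors $u(z)$ have determinant at least $N^{-C}$ in absolute value.

Given $\xi$, consider the set of $\xi'$ with $[\xi'^\top u(z)]=[\xi^\top u(z)]$ at all sample points. It is a nonempty polyhedron containing no line, so it has a vertex. The vertex solves $m+1$ independent equations $\xi'^\top u(z)=v_z$ with $|v_z|\le3L$. By Cramer's rule, its norm is at most $N^C$.

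Let $\Xi$ consist of the points of $N^{-3}\mathbb Z^{m+1}$ of norm at most $N^C+1$. Rounding the vertex to $\Xi$ changes each $\xi'^\top u(z)$ by at most $N^{-2}$. Apply this to every component, and sum (1) and (2) over the sample. ∎

We call a mixture with parameters in $\Xi$ a *grid mixture* and identify it with its ordered list of parameters. Let $\mathcal G_K$ be the set of grid mixtures of order $K$ with

$$H(\bar\pi_p,\pi_q)^2\le K\ell/N.$$

**Lemma 3.** *Assume (M1)–(M3) and fix $K$.*

*(a) If $K<K^*$, then $H(\bar\pi_p,\pi_q)\ge c>0$ for all $p\in\mathcal P_K$, with $c$ independent of $N$.*

*(b) If $K\ge K^*$, every member of $\mathcal G_K$ has at least $K^*$ components with $\|\xi_k\|\le L$.*

*Proof.* Suppose that either claim fails. Then, along a sequence $N\to\infty$, there are $p_N\in\mathcal P_K$ with $H(\bar\pi_{p_N},\pi_q)\to0$ and with fewer than $K^*$ parameters of norm at most $L$. In particular $p_N\to q$ in $n$-probability.

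Pass to a subsequence along which $p_N\to q$ almost everywhere. We may also assume that each $\xi_k$ either converges, or tends to infinity with a limiting direction $a_k$. In the second case $a_k^\top u\ne0$ almost everywhere by (M3), so at almost every point the component tends to $0$ or to $\infty$. Since $q$ is finite, it tends to $0$ almost everywhere. Thus $q$ is the sum of the limits of the remaining components. There are fewer than $K^*$ of these, contrary to (M1). ∎

### 4.3 Counting the components

Call a set $Q$ of parameters *flat at $x$* if $[\xi^\top u(x)]$ varies by at most $\delta$ over $\xi\in Q$. For a measurable set $A\subset\mathcal X_N$ and an integer $t\ge1$, let

$$\Xi(A,t)=\{\xi\in\Xi:\ n(A\cap\{\xi^\top u>3L\})\le t/N\}.$$

The next lemma is the geometric core of the argument.

**Lemma 4.** *Under (M1)–(M3), uniformly in $A$ and $t$, the set $\Xi(A,t)$ can be partitioned into at most $t^CN^{\lfloor m/2\rfloor+C\eta}$ parts. Each part is flat on $A$ outside an exceptional set of $n$-probability at most $1/N$. If $A=\mathcal X_N$, then $\lfloor m/2\rfloor$ can be replaced by $\gamma$.*

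*Proof.* *Step 1: cones.* Draw $J=\lceil\ell\rceil$ independent auxiliary samples $R_1,\dots,R_J$ from $n$, each of size $r=\lfloor N/(2t)\rfloor$. Put

$$\mathcal C_i=\{g\in\mathbb R^{m+1}: g^\top u(z)\ge0\text{ for all }z\in R_i\cap A\}.$$

For $\xi\in\Xi(A,t)$, define $g_\xi=(3L,0,\dots,0)-\xi$. Then $g_\xi\in\mathcal C_i$ with probability at least $1-rt/N\ge1/2$. Since $|\Xi|2^{-J}\to0$, with probability tending to one every $g_\xi$ belongs to some $\mathcal C_i$. By the $\varepsilon$-net theorem, also with probability tending to one,

$$n(A\cap\{g^\top u<0\})\le t\ell/N\qquad\text{for all }g\in\mathcal C_1\cup\dots\cup\mathcal C_J.\tag{3}$$

Indeed, (3) is trivial for $t>N/2$, and otherwise $rt\ell/N\ge\ell/4$.

By (M3), the auxiliary points are almost surely in general position. If $R_i\cap A$ has at most $m$ points, then $\mathcal C_i$ is a union of at most $2^{m+1}$ simplicial cones. Otherwise the convex hull of $T(R_i\cap A)$ is a simplicial polytope, with $f_i$ facets say, and $\mathcal C_i$ is the cone over its dual. Barycentric subdivision splits $\mathcal C_i$ into $m!\,f_i$ simplicial cones, one for each complete flag of faces.

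The upper bound theorem gives $f_i\le CN^{\lfloor m/2\rfloor}$. If $A=\mathcal X_N$, all auxiliary points lie in $A$ with probability tending to one. Markov's inequality then gives $\sum_if_i\le2JN^{\gamma+\eta}$ with probability at least $1/2-o(1)$.

Fix a realization with all these properties, and assign each $\xi$ to a simplicial cone containing $g_\xi$. It remains to split the parameters assigned to one cone into $t^CN^{C\eta}$ parts.

*Step 2: points where all generators are positive.* Let $g_0,\dots,g_m$ be unit generators of the cone, and put

$$B=A\cap\bigcup_{i=0}^m\{g_i^\top u<N^{-1/\kappa}\}.$$

By (3) and (M3), $n(B)\le Ct\ell/N$. Write $g_\xi=\sum_ia_ig_i$ with $a_i\ge0$. On $A\setminus B$ we have $N^{-1/\kappa}\le g_i^\top u\le L$ and

$$[\xi^\top u]=3L-\min\Big\{\sum_{i=0}^m\min(a_ig_i^\top u,6L),\ 6L\Big\}.$$

Put $\delta'=\delta/\{6L(m+1)\}$. Divide the range of each $a_i$ into $[0,\delta']$, $[6LN^{1/\kappa},\infty)$, and intermediate intervals whose endpoints have ratio at most $1+\delta'$. There are at most $CN^{2\eta}\log N$ intervals. On each of them, $\min(a_ig_i^\top u,6L)$ varies by at most $\delta/(m+1)$. We thus obtain $N^{C\eta}$ parts that are flat on $A\setminus B$.

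*Step 3: the set $B$.* Let $V=\delta\mathbb Z\cap[-3L,3L]$, so that $|V|\le7N^{2\eta}$. Draw $N'=\lceil N^{1+3\eta}\rceil$ new points from $n$ and retain those in $B$. By Markov's inequality and the $\varepsilon$-net theorem, there is a realization with two properties:

- At most $CtN^{3\eta}\ell$ points are retained.
- Every intersection of $B$ with two half-spaces that contains no retained point has probability at most $\ell/N'$.

Consider the hyperplanes $\{\xi:\xi^\top u(z)=v\}$, with $z$ retained and $v\in V$. There are at most $tN^{6\eta}$ of them. They cut a cube containing $\Xi$ into polytopes, whose barycentric subdivisions have at most $(tN^{6\eta})^C$ simplices in total.

If one of these simplices is not flat at $x\in B$, then two of its vertices satisfy $\xi^\top u(x)<v<\xi'^\top u(x)$ for some $v\in V$. No retained point satisfies these inequalities. Hence the set of such $x$ has probability at most $(m+2)^2|V|\ell/N'\le1/N$. Refining the partition of Step 2 by these simplices proves the lemma. ∎

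We next pass from components to mixtures. Components may collide, and their deviations from $q$ may cancel to high order. We do not classify these singularities. Instead, we place each class of mixtures close to a linear space, where cancellation is harmless.

**Lemma 5.** *Assume (M1)–(M3). Let either $K\le N$ and $\Gamma=\lfloor m/2\rfloor K$, or $K\ge K^*$ be fixed and $\Gamma=\gamma(K-K^*)$. Then $\mathcal G_K$ can be partitioned into at most $N^{\Gamma+C\eta K}$ classes with the following property. To each class belongs a set $E$ with $n(E)\le K/N$. Put $b_p=\bar\pi_p$ outside $E$, and $b_p=1$ on $E$ for both labels. Then any two members of the class satisfy*

$$|\log(b_p/b_{p'})|\le2\delta,\qquad H(b_p,b_{p'})^2\le K/(N\ell).\tag{4}$$

*Proof.* By (M2), $\pi_q(x,0)$ is bounded away from zero. At points of $\mathcal X_N$ where $p\ge e^{2L}$, we have $\bar\pi_p(x,0)\le e^{-L}$. Therefore

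$$n(\mathcal X_N\cap\{p\ge e^{2L}\})\le CK\ell/N\qquad(p\in\mathcal G_K).\tag{5}$$

*Step 1: coarse classes for $K\le N$.* Given $p\in\mathcal G_K$, start from $A_1=\mathcal X_N$ and treat the components in order. Let $t_k$ be the least positive integer with $\xi_k\in\Xi(A_k,t_k)$. Let $Q_k$ be the part containing $\xi_k$ in Lemma 4, and let $E_k\subset A_k$ be its exceptional set. Put

$$U_k=\{x\in A_k\setminus E_k:\ \xi^\top u(x)>3L\text{ for some }\xi\in Q_k\},\qquad A_{k+1}=A_k\setminus(E_k\cup U_k).$$

By flatness, every $\xi\in Q_k$ has $\xi^\top u\ge3L-\delta$ on $U_k$. The sets $U_k$ are disjoint, and $t_k\le2+Nn(U_k)$. Hence (5) gives $\sum_kt_k\le CK\ell$.

There are therefore at most $(C\ell)^K$ possible sequences $(t_k)$. Each has $\prod_kt_k\le(C\ell)^K$, by the inequality of arithmetic and geometric means. By Lemma 4, the sequence $(t_1,Q_1,\dots,t_K,Q_K)$ takes at most $N^{\Gamma+C\eta K}$ values. These values define the coarse classes. For each class put $E=\bigcup_kE_k$, $U=\bigcup_kU_k$ and $A=A_{K+1}$.

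*Step 2: coarse classes for fixed $K$.* By Lemma 3(b), we can record $K^*$ indices with $\|\xi_k\|\le L$. Split that ball into $N^{C\eta}$ parts of diameter at most $\delta/L$. These parts are flat on all of $\mathcal X_N$.

By (5), the other $K-K^*$ parameters lie in $\Xi(\mathcal X_N,\lceil CK\ell\rceil)$, where Lemma 4 applies with $\gamma$. This again gives at most $N^{\Gamma+C\eta K}$ coarse classes. Let $E$ be the union of the exceptional sets, $U=\emptyset$ and $A=\mathcal X_N\setminus E$.

In both cases, the functions $b_p$ of a coarse class agree outside $A$, and the parameters of each component form a set that is flat on $A$. So (2) gives the first inequality in (4).

*Step 3: linearization.* Fix a member $p_0$ of a coarse class, with parameters $\xi_k^0$. Let $A'=\{x\in A:|\log p_0(x)|\le2L-1\}$ and $D=\lceil3/\eta\rceil$. For $p$ in the class, define on $A'$

$$\psi_p=\sum_{k=1}^K\mathbf 1\{\xi_k^{0\top}u>-3L+1\}\,e^{\xi_k^{0\top}u}\sum_{i=0}^{D-1}\frac{\{(\xi_k-\xi_k^0)^\top u\}^i}{i!}.$$

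The inner sum is a polynomial in $T$ of degree less than $D$. So all the $\psi_p$ lie in one linear space of dimension at most $KD^m$.

On $A'$, (2) shows that $\bar p=p$ and $|\log(p/p_0)|\le2\delta$. Where the indicator equals one, flatness gives $|(\xi_k-\xi_k^0)^\top u|\le\delta$. Where it equals zero, $e^{\xi_k^\top u}\le e^{-3L+2}$. Consequently

$$|p-\psi_p|\le3\delta^Dp_0+Ne^{-3L+2}\le N^{-2}p_0\qquad\text{on }A'.$$

Introduce the seminorm

$$\|f\|_0^2=\int_{A'}(f/p_0)^2\,\pi_{p_0}(x,1)\pi_{p_0}(x,0)\,(q+\nu n)\,{\rm d}\mu .$$

As a function of $\log p$, the point $(\sqrt{\pi_p(x,1)},\sqrt{\pi_p(x,0)})$ moves along the unit circle with speed $\frac12\{\pi_p(x,1)\pi_p(x,0)\}^{1/2}$. Hence the contribution of $A'$ to $H(b_p,b_{p'})^2$ is within constant factors of $\|p-p'\|_0^2$.

At each point of $A\setminus A'$, one label has probability at most $e^{2-L}$ under every $\bar\pi_p$ in the class. That set therefore contributes $O(e^{-L})$. Thus

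$$C^{-1}\|\psi_p-\psi_{p'}\|_0-N^{-1}\le H(b_p,b_{p'})\le C\|\psi_p-\psi_{p'}\|_0+N^{-1}.$$

The definition of $\mathcal G_K$ gives $H(b_p,b_{p'})\le2(K\ell/N)^{1/2}$. The volume bound for covering a Euclidean ball now splits the coarse class into at most $(C\ell)^{KD^m}\le N^{\eta K}$ classes satisfying the second inequality in (4). ∎

### 4.4 Overfit evaluation

**Theorem 1.** *Assume (M1)–(M3), and let $\varepsilon>0$. Each of the following holds almost surely for all large $N$.*

*(a) For fixed $K\ge K^*$,*
$$\Lambda_N(K)\le\{\gamma(K-K^*)+\varepsilon\}\log N.$$

*(b) Simultaneously for all $K\ge K^*$,*
$$\Lambda_N(K)\le\{\lfloor m/2\rfloor(K-K^*)+\varepsilon K\}\log N.$$

*(c) For $K<K^*$, $\Lambda_N(K)\le-cN$ with a constant $c>0$.*

*Proof.* Let $N$ run through the powers of two, and consider the sample sizes $N/2<j\le N$. Let $K$ and $\Gamma$ be as in Lemma 5. There are at most $N^{CK}$ grid mixtures of order $K$.

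*Distant mixtures.* For $f=\frac12\log(\bar\pi_p/\pi_q)$ we have $\Psi(f)=-H(\bar\pi_p,\pi_q)^2/2$. By Lemma 1, except with probability $N^{CK}e^{-K\ell/8}$, all grid mixtures satisfy

$$G_j(\bar\pi_p)\le K\ell/4-NH(\bar\pi_p,\pi_q)^2/2.\tag{6}$$

The right side is negative outside $\mathcal G_K$.

*Representatives.* Choose one member $p'$ from each class of Lemma 5. For $f=\log(b_{p'}/\pi_q)$ we have

$$\Psi(f)=q(E)+\nu n(E)\le CK/N.$$

By Lemma 1 and a union bound, except with probability $N^{-\eta K}$, all representatives satisfy

$$G_j(b_{p'})\le(\Gamma+C\eta K)\log N.\tag{7}$$

*Variation within a class.* Let $p\in\mathcal G_K$ have representative $p'$. Put $\phi=\log(b_p/b_{p'})$, which vanishes on $E$. The inequality $\log s\le s-1$ and (4) give

$$\langle\bar\pi_{p'}\phi\rangle\le\langle b_p-b_{p'}\rangle=0,\qquad\langle\bar\pi_{p'}\phi^2\rangle\le CH(b_p,b_{p'})^2\le CK/(N\ell).$$

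Since $\pi_q\le2\bar\pi_{p'}+2(\sqrt{\pi_q}-\sqrt{\bar\pi_{p'}})^2$, it follows that

$$\langle\pi_q\phi^2\rangle\le CK/(N\ell)+8\delta^2K\ell/N\le CK/(N\ell).$$

By the Cauchy–Schwarz inequality,

$$\langle\pi_q\phi\rangle\le\langle(\pi_q-\bar\pi_{p'})\phi\rangle\le H(\pi_q,\bar\pi_{p'})\,\{2\langle(\pi_q+\bar\pi_{p'})\phi^2\rangle\}^{1/2}\le CK/N.$$

As $|\ell\phi|\le1$, we obtain $\Psi(\ell\phi)\le\ell\langle\pi_q\phi\rangle+\ell^2\langle\pi_q\phi^2\rangle\le CK\ell/N$. Apply Lemma 1 with $s=K\ell$. Except with probability $N^{CK}e^{-K\ell}$, every $p\in\mathcal G_K$ satisfies

$$G_j(\bar\pi_p)\le G_j(b_p)=G_j(b_{p'})+S_j(\phi)\le G_j(b_{p'})+CK.\tag{8}$$

*Conclusion.* The exceptional probabilities in (6)–(8) are summable over $K\ge1$ and over large powers of two $N$. That of Lemma 2 is summable over $N$. By the Borel–Cantelli lemma, almost surely for large $N$,

$$\Lambda_j(K)\le(\Gamma+C\eta K)\log N\qquad(N/2<j\le N).\tag{9}$$

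Taking $\eta$ small proves (a). Part (c) follows from (6) and Lemmas 2 and 3(a).

For (b), choose $K_0$ with $\lfloor m/2\rfloor K^*\le\varepsilon K_0/2$. The finitely many $K<K_0$ are covered by (a). For $K_0\le K\le N$, use (9) with $\Gamma=\lfloor m/2\rfloor K$ and small $\eta$. For $K>N$, use $\Lambda_j(K)\le-S_j(\log\pi_q)$. This is $O(j)$ by the strong law of large numbers, because $-\langle\pi_q\log\pi_q\rangle\le(1+\nu)\log2$. ∎

### 4.5 The criterion and its consistency

For $\lambda>0$, define

$${\rm IC}_\lambda(K)=\inf_{p\in\mathcal P_K}N\hat d_{\rm NCE}(p)+\lambda K\log N.$$

A component has $m+1$ parameters, so the BIC penalty corresponds to

$${\rm NCBIC}={\rm IC}_{(m+1)/2}.$$

**Theorem 2.** *Assume (M1)–(M3).*

*(a) If $\lambda>\lfloor m/2\rfloor$, then almost surely, for all large $N$, the unique minimizer of ${\rm IC}_\lambda$ over all positive integers is $K^*$. In particular, this holds for NCBIC.*

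*(b) If the search is restricted to $K\le\bar K$ for a fixed $\bar K\ge K^*$, the same conclusion holds for every $\lambda>\gamma$.*

*Proof.* We have $\Lambda_N(K^*)\ge0$, so Theorem 1(c) excludes $K<K^*$. For $K>K^*$ we have $K\le(K^*+1)(K-K^*)$. Theorem 1(b) therefore gives

$${\rm IC}_\lambda(K)-{\rm IC}_\lambda(K^*)\ge\{\lambda-\lfloor m/2\rfloor-\varepsilon(K^*+1)\}(K-K^*)\log N,$$

which is positive for small $\varepsilon$. Part (b) follows in the same way from Theorem 1(a). ∎

The proof needs a good fit only at $K=K^*$. The infima may therefore be replaced by the values found by any algorithm whose fit at $K^*$ has objective at most $N\hat d_{\rm NCE}(q)+o(\log N)$ almost surely. Likewise, the parameters may be restricted to any set containing the true ones, such as $\{Z(\theta)<\infty\}$.

## 5 Application to Gaussian and polynomial mixtures

Let $\mathcal X=\mathbb R^d$ with Lebesgue measure. We use the following condition, which Gaussian and Laplace noise satisfy.

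- **(M4)** $n(x)\le Ce^{-\|x\|/C}$, and $\log n$ is locally Lipschitz with $\|\nabla\log n(x)\|\le C(1+\|x\|)$ almost everywhere.

For statistics consisting of distinct nonconstant monomials, (M4) implies (M3) and the moment conditions in (M2). By the *Gaussian family* we mean that $T$ consists of all monomials of degrees one and two, so that $m=d(d+3)/2$.

### 5.1 Facets for the Gaussian family

Dwyer and Eddy (1996) studied the related problem of counting empty ellipsoids. Here indefinite quadrics must be counted as well.

**Lemma 6.** *For the Gaussian family under (M4), $\gamma\le d$.*

*Proof.* The symbol $\lesssim$ hides constants and powers of $\log r$. Lift the noise points to $w^{(i)}=s_i(1,y^{(i)})\in\mathbb R^{d+1}$, with independent $s_i$ uniform on $[1,2]$. For $w=(w_0,w')$ put $\sigma(w)=n(w'/w_0)$. The lifted points have density at most $\sigma$. For a suitable $C$, each lies in

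$$W=\{w:1\le w_0\le2,\ \|w\|\le C\log r\}$$

except with probability $r^{-m}$.

If the first $m$ points span a facet, a nonzero quadratic form $w^\top\Theta w$ vanishes at them and is positive at the other points. The first $m$ points determine $\Theta$ up to a scalar. They span $\mathbb R^{d+1}$ almost surely, so $\Theta$ is indefinite. We scale it to have least eigenvalue $-1$.

Call $\Theta$ *shallow* if $\Pr(w^\top\Theta w\le0)\le(\log r)^2/r$ for a fresh lifted point $w$. The other forms contribute at most $2r^m\{1-(\log r)^2/r\}^{r-m}=o(1)$ to $F(r)$.

We will construct $\lesssim r^d$ sets, each of probability $\lesssim1/r$, such that for every shallow $\Theta$ one of them contains

$$W_\Theta=\{w\in W:w^\top\Theta w\le0\}.$$

This gives $F(r)\lesssim1+r^m\cdot r^d\cdot r^{-m}$, as required.

Put $\Omega=\Theta+2I$ and $\|w\|_\Omega^2=w^\top\Omega w$. Then $\Omega\succeq I$ and $-\Omega\preceq\Theta\preceq\Omega$. Let $\Omega$ have orthonormal eigenvectors $e_0,\dots,e_d$ and eigenvalues $a_j^{-2}$, where $0<a_j\le1$, and put $v=\prod_ja_j$. On $W_\Theta$ we have $\|w\|_\Omega^2\le2\|w\|^2$, so $|e_j^\top w|\le Ca_j\log r$.

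We may assume that $W_\Theta$ is nonempty. Let $w_*$ maximize $\sigma$ on it, and put $h=(\log r)^{-3}$. Take a unit vector $e$ with $\Theta e=-e$ and $e^\top w_*\ge0$. The point $\tilde w=w_*+he$ satisfies $\tilde w^\top\Theta\tilde w\le-h^2$ and $\|\tilde w\|_\Omega\le C\log r$. For $\|z\|_\Omega\le h^3$ and large $r$,

$$(\tilde w+z)^\top\Theta(\tilde w+z)\le-h^2+2h^3\|\tilde w\|_\Omega+h^6<0.$$

These points form an ellipsoid of volume $\gtrsim v$ within distance $2h$ of $w_*$. By (M4), $\sigma\ge\sigma(w_*)/2$ on this ellipsoid. On the other hand, the integral of $\sigma$ over $\{1/2\le w_0\le3,\ w^\top\Theta w\le0\}$ is a constant multiple of $\Pr(w^\top\Theta w\le0)$. Hence $\sigma(w_*)v\lesssim1/r$.

Choose powers of two $a_j'\in[a_j,1]$ whose product $v'$ lies between $\max(v,1/r)$ and $2^{d+1}\max(v,1/r)$. Since $\sigma$ is bounded, we still have $\sigma(w_*)v'\lesssim1/r$. Round each $e_j$ to a point $e_j'$ of a fixed $a_j'$-net of the unit sphere with at most $(C/a_j')^d$ points. Then $W_\Theta$ is contained in

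$$\Big\{w\in W:\ \sigma(w)\le\frac{(\log r)^C}{rv'},\quad |e_j'^\top w|\le Ca_j'\log r\ \text{ for all }j\Big\}.$$

On this set $|e_j^\top w|\lesssim a_j'$ for all $j$, so its volume is $\lesssim v'$ and its probability is $\lesssim1/r$. There are $\lesssim1$ choices of $(a_j')$. For each of them there are at most $Cv'^{-d}\le Cr^d$ choices of $(e_j')$. ∎

### 5.2 Ellipsoids free of noise

**Lemma 7.** *Let $q$ and $n$ be positive and continuous on $\mathbb R^d$. Fix an open ball and $\varepsilon\in(0,1/4)$. With probability tending to one, the ball contains an open ellipsoid $O$, from a deterministic finite family depending on $N$, that contains no noise point and satisfies*

$$\sum_{t:\,x^{(t)}\in O}\log\Big\{1+\frac{\nu n(x^{(t)})}{q(x^{(t)})}\Big\}\ge(1-4\varepsilon)\,d\log N.$$

*Proof.* Take the center of the ball as the origin, and put $\beta=1+\nu n(0)/q(0)$. Shrink the ball so that $q/q(0)$ and $n/n(0)$ lie in $[e^{-\zeta},e^\zeta]$ on it, where $\zeta$ is small compared with $\varepsilon\log\beta$. Put $s=\lfloor(1-3\varepsilon)d\log N/\log\beta\rfloor$. Writing $x=(x',x_d)$, consider

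$$O_{a,b}=\{x:\ \|x'\|^2/\rho^2+(x_d-a^\top x'-b)^2/\tau^2<1\},\qquad\|a\|\le1,\quad|b|\le\rho.$$

Here $\rho$ is a small constant, and $\tau\asymp(\log N)/N$ is chosen so that the common volume is $s/[N\{q(0)+\nu n(0)\}]$. For $d=1$ these sets are intervals.

Let $(a,b)$ range over a grid of spacing $N^{-1+\varepsilon}$. This gives at least $cN^{(1-\varepsilon)d}$ ellipsoids. On the intersection of two of them, $|(a-a')^\top x'+b-b'|<2\tau$. So the intersection has volume $O(\tau^2N^{1-\varepsilon})=o(1/N)$.

Let $P_O$ be the probability that $O$ contains exactly $s$ data points and no noise point. Uniformly in $O$,

$$P_O=(1+o(1))\frac{\{Nq(O)\}^s}{s!}e^{-Nq(O)-\nu Nn(O)}.$$

We have $Nq(O)\ge e^{-\zeta}s/\beta$ and $Nq(O)+\nu Nn(O)\le e^\zeta s$. For small $\zeta$, Stirling's formula gives

$$P_O\ge cs^{-1/2}\beta^{-s}e^{-3\zeta s}\ge N^{-(1-2\varepsilon)d}.$$

Hence the expected number of successful ellipsoids tends to infinity.

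For $O\ne O'$, sum over the number $i$ of data points in $O\cap O'$ and use $s!/(s-i)!\le s^i$. The probability that both succeed is at most

$$(1+o(1))P_OP_{O'}\sum_{i\ge0}\frac1{i!}\Big\{\frac{s^2q(O\cap O')}{Nq(O)q(O')}\Big\}^i=(1+o(1))P_OP_{O'}.$$

By Chebyshev's inequality, some ellipsoid succeeds with probability tending to one. Its sum is at least $s(\log\beta-2\zeta)\ge(1-4\varepsilon)d\log N$. ∎

### 5.3 Minimal penalties

**Theorem 3.** *Assume (M1), (M4), and that $q/n$ is bounded.*

*(a) For the Gaussian family on $\mathbb R^d$, $\gamma=d$.*

*(b) For $d=1$ and $T(x)=(x,\dots,x^m)$ with $m\ge2$, $\gamma=\lfloor m/2\rfloor$.*

*In both cases, for every fixed $K\ge K^*$,*

$$\frac{\Lambda_N(K)}{\log N}\ \stackrel{p}{\longrightarrow}\ \gamma\,(K-K^*).\tag{10}$$

*Among $K\le\bar K$, for fixed $\bar K>K^*$, every criterion ${\rm IC}_\lambda$ with $\lambda<\gamma$ selects $\bar K$ with probability tending to one. The same is true of ${\rm NCIC}_2$ when it is evaluated at fits whose values of $N\hat d_{\rm NCE}$ are within $o_p(\log N)$ of the infima.*

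*Proof.* Let $\gamma_0=d$ in case (a) and $\gamma_0=\lfloor m/2\rfloor$ in case (b). By Lemma 6 and the upper bound theorem, $\gamma\le\gamma_0$.

In case (a), apply Lemma 7 to $K-K^*$ disjoint balls. Let $P_k$ be a concave quadratic that is positive exactly on the $k$th ellipsoid.

In case (b), apply Lemma 7 to $\lfloor m/2\rfloor(K-K^*)$ disjoint intervals. Divide the resulting intervals $(a_i,b_i)$ into $K-K^*$ groups of equal size. For the $k$th group put $P_k(x)=-\prod_i(x-a_i)(x-b_i)$. This polynomial has degree at most $m$ and is positive exactly on the intervals of the group.

For $t>0$, the function $p_t=q+\sum_ke^{tP_k}$ belongs to $\mathcal P_K$. Almost surely no sample point is a zero of any $P_k$. As $t\to\infty$, $\pi_{p_t}(x,1)$ tends to one at the sample points inside the chosen sets, all of which are data points. At the other sample points, $\pi_{p_t}$ tends to $\pi_q$. So $G_N(\pi_{p_t})$ tends to the total of the sums in Lemma 7. With probability tending to one,

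$$\Lambda_N(K)\ge(1-4\varepsilon)\gamma_0(K-K^*)\log N.$$

Comparison with Theorem 1(a) gives $\gamma=\gamma_0$ and (10).

The claims about selection follow from (10) and Theorem 1(c), since the penalty of ${\rm NCIC}_2$ is bounded for $K\le\bar K$. ∎

The components $e^{tP_k}$ are integrable. Requiring normalizable components therefore does not change the result.

As an illustration, take the experiment in Section 9 of Matsuda, Uehara and Hyvärinen (2021), where $q=0.5\,{\rm N}(0,1)+0.5\,{\rm N}(3,1)$ and $\nu=10$. With the Gaussian noise fixed at the population mean and variance, all our assumptions hold. A surplus component gains $(1+o_p(1))\log N$, while ${\rm NCIC}_2$ charges a bounded amount and NCBIC charges $\frac32\log N$. This does not contradict their numerical finding, since Theorem 3 concerns global optimization as $N\to\infty$.

## 6 Conclusion

Under (M1)–(M3), the overfit of an exponential family mixture fitted by NCE is bounded through the number of facets of a random polytope. The upper bound theorem keeps it below the BIC penalty. The order can thus be estimated consistently without normalization constants, variance floors, compact parameter sets or a maximal order. For Gaussian mixtures and polynomial energies on the line, under (M4), the threshold is exactly $\gamma\log N$ per component. The polynomial case shows that the universal constant $\lfloor m/2\rfloor$ cannot be lowered. The Gaussian case shows that, among finitely many orders, a penalty linear in $d$ suffices, although the number of parameters is quadratic in $d$.

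Several questions remain. We proved the matching lower bound only for the two families of Theorem 3, and we did not treat the critical value $\lambda=\gamma$. Mis-specified models, discrete data, data-dependent noise and growing noise ratios are outside our assumptions. We also make no claim about the cost of computing a good fit.
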